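Claude

*Autonomous unpublished manuscript*

UDC 517.98:519.85

MATHEMATICS

# VARIATION OF REGULARIZATION PATHS AND THE GEOMETRY OF BANACH SPACES

**Abstract.** Sholokhovich characterized $E$-spaces by the convergence of the residual method for all solvable quasiconvex lower semicontinuous problems. For every nonzero nondecreasing $\varphi\ge0$ with $\varphi(s)=O(s)$ at zero, we find the exact condition on the unit ball under which the method converges with finite $\varphi$-variation. His theorem is the case where $\varphi$ vanishes near zero. We then consider arbitrary regularizing algorithms that see only the level sets at or above the current tolerance. If one of them has finite $q$-variation, $q>2$, for all solvable convex Lipschitz problems on the ball, then the space has cotype $q$, and in an equivalent norm the residual method has finite $r$-variation for every $r>q$. One can take $r=q$ in UMD spaces, in Banach lattices, and in the spaces $L_q(0,1;Y)$. In the last case $q=2$ is also allowed.

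**1.** Let $M$ be a closed convex subset of a real Banach space $X\ne\{0\}$, and let $F$ be a quasiconvex lower semicontinuous functional. We study the problem

$$\inf_{x\in M}F(x)=F_0, \tag{1}$$

which is always assumed to be solvable. Its minimizing sequences need not approach the set of solutions. The residual method, a form of Tikhonov regularization, chooses an element $x_t$ of least norm in

$$\Omega_t=\{x\in M:\ F(x)\le F_0+t\},\qquad t\ge0. \tag{2}$$

Sholokhovich ([1], Theorem 2) proved that, in a strictly convex reflexive space, $x_t\to x_0$ for all problems (1) if and only if $X$ is an $E$-space. His sets are those in (2) with $t=F_\delta+\delta-F_0\in[0,2\delta]$, where $F_\delta$ approximates $F_0$ to within $\delta$. Convergence was later extended to Mosco convergent sets [2] and to general stabilizers [3]. Recent results on norm convergence use the same geometric hypothesis [4].

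Convergence gives no bound on the total size of the corrections made as $t$ decreases. The path can have infinite length even in the Euclidean plane (Torralba; see [5]). On the other hand, in finite dimensions points can be chosen successively from nested bounded convex sets with bounded total length [6]. For high-dimensional $\ell_p$-balls, Martínez-Rubio and Guzmán [7] found the least total movement up to logarithmic factors. They also gave general lower bounds in terms of the sequential fat-shattering dimension.

Below, the theorem of [1] is extended to a necessary and sufficient condition for convergence with finite $\varphi$-variation (Theorem 1). We then show that in infinite dimensions no regularizing algorithm has a smaller critical exponent of variation than the residual method with a suitable norm (Theorem 2 and its corollary). For three classes of spaces we also settle what happens at the exponent itself (Theorem 3). For general spaces a logarithmic gap remains there.

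**2.** We write $U$ and $U^*$ for the closed unit balls of $X$ and $X^*$, $S^*$ for the unit sphere of $X^*$, and $\rho(x,K)$ for the distance from $x$ to $K$. For $f\in S^*$ and $h>0$ put

$$U(f,h)=\{u\in U:\ f(u)>1-h\}.$$

By [8], $X$ is an **$E$-space** exactly when $\operatorname{diam}U(f,h)\to0$ as $h\to0$ for every $f\in S^*$. Such a space is reflexive and strictly convex.

A **gauge** is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, not identically zero, with $\varphi(s)=O(s)$ as $s\to0$. A path $(x_t)_{t>0}$ has **finite $\varphi$-variation** if, for some $\tau>0$, the sums

$$\sum_{i<n}\varphi(\|x_{t_i}-x_{t_{i+1}}\|),\qquad \tau\ge t_1>\dots>t_n>0,$$

are bounded. Both $\tau$ and the bound may depend on the path.

We call $X$ an **$E_\varphi$-space** if for all $f\in S^*$ and $\lambda>0$ there are $h,c>0$ such that

$$1-\Big\|\frac{u+v}2\Big\|\ge c\,\varphi(\lambda\|u-v\|)\qquad (u,v\in U(f,h)). \tag{3}$$

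For $\varphi(s)=s^q$, $1\le q<\infty$, we speak of $q$-variation and of $E_q$-spaces.

Every $E_\varphi$-space is an $E$-space. Indeed, given $\varepsilon>0$, take $\lambda$ with $\varphi(\lambda\varepsilon)>0$. Then (3) gives $\operatorname{diam}U(f,h')\le\varepsilon$ for $h'<\min\{h,c\varphi(\lambda\varepsilon)\}$. If $\varphi$ vanishes near zero, the converse is immediate.

A norm is **$q$-uniformly convex** if its modulus of convexity is at least $c\varepsilon^q$. We use the following elementary observation twice. Let $\omega$ be nondecreasing, and let $L$ be a bounded closed symmetric convex neighbourhood of zero such that

$$\tfrac12(x+y)+\omega(\|x-y\|)U\subset L\qquad(x,y\in L). \tag{4}$$

Then the norm with unit ball $L$ has modulus of convexity at least $c\,\omega(c\varepsilon)$ for some $c>0$.

Type and cotype are meant in the Rademacher sense. A space is UMD if its martingale differences are unconditional in $L_q$, $1<q<\infty$. We need two published renorming theorems.

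(A) (Pisier [9].) Let $q\ge2$. Suppose that all finite dyadic martingale difference sequences with values in $Y$ satisfy

$$\sum\|d_n\|_{L_q}^q\le C\Big\|\sum d_n\Big\|_{L_q}^q. \tag{5}$$

Then $Y$ has an equivalent norm with $|\frac{x+y}2|^q+c|x-y|^q\le\frac12(|x|^q+|y|^q)$.

(B) ([10], Theorem 1.f.10.) A Banach lattice with an upper $p$-estimate and a lower $q$-estimate, where $1<p<2<q$, has an equivalent $q$-uniformly convex norm.

**3.** A **residual path** is a choice of an element of least norm in $\Omega_t$ for every $t>0$.

**Theorem 1.** *For any Banach space $X$ and any gauge $\varphi$, these three statements are equivalent:*

*a) for every problem (1), each $\Omega_t$, $t\ge0$, has a unique element $x_t$ of least norm, $\|x_t-x_0\|\to0$ as $t\to0$, and the path has finite $\varphi$-variation;*

*b) every problem (1) with $M=X$ and $F$ convex and Lipschitz has at least one residual path of finite $\varphi$-variation;*

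*c) $X$ is an $E_\varphi$-space.*

If $\varphi$ vanishes near zero, every convergent path has finite $\varphi$-variation, and we recover Theorem 2 of [1].

**4.** We next compare the residual method with other methods. Take $M=U$. An **algorithm** is any map that assigns a point $x_t\in X$ to the number $t>0$ and the function $\max\{F-F_0,t\}$ on $U$. Thus it may use all the sets $\Omega_s$, $s\ge t$. We require no continuity or computability, and $x_t$ need not lie in $\Omega_t$.

We say that $X$ has **property $(V_q)$** if there is an algorithm such that, for every convex Lipschitz $F$ attaining its minimum on $U$, we have $\rho(x_t,\Omega_0)\to0$ and the path has finite $q$-variation. Clearly $(V_q)$ implies $(V_r)$ for $r>q$.

**Theorem 2.** *Let a Banach space $X$ have property $(V_q)$, $2<q<\infty$. Then $X^*$ has type $q/(q-1)$, and $X$ has cotype $q$. Moreover, $X$ has an equivalent norm with modulus of convexity at least $c\varepsilon^q/\log^2(4/\varepsilon)$. In this norm the residual path of every problem (1) has finite $r$-variation for all $r>q$.*

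**Corollary.** *If $X$ is infinite-dimensional, then, with $\inf\emptyset=\infty$,*

$$\inf\{q\ge1:\ X\text{ has }(V_q)\}=\inf\{q\ge2:\ X\text{ has an equivalent }q\text{-uniformly convex norm}\}.$$

*The space $L_r(0,1)$, $1<r<\infty$, has $(V_q)$ exactly when $q\ge\max\{2,r\}$.*

**Theorem 3.** *Suppose either that $2<q<\infty$ and $X$ is a UMD space or a Banach lattice, or that $2\le q<\infty$ and $X=L_q(0,1;Y)$ for some Banach space $Y$. Then these statements are equivalent:*

*a) $X$ has property $(V_q)$;*

*b) in some equivalent norm, every problem (1) has a residual path of finite $q$-variation;*

*c) $X$ has an equivalent $q$-uniformly convex norm.*

*Statements b) and c) are equivalent in every Banach space, for all $2\le q<\infty$.*

We do not know whether a) implies c) in every Banach space.

Several ideas in the proofs have precedents. The telescoping argument for sufficiency is standard under uniform convexity (see [7]), and an alternating construction appears in [5]. Lemma 3 uses the coding of a point by an algorithm's mistakes [11] together with sequential chaining [12, 13]. The renorming follows Pisier's method [9], as does the analogous universality theorem for mirror descent [14].

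After Lemma 2, these known techniques would suffice for the value of the critical exponent. The new feature of Lemma 3 is that it allows unequal weights with no loss. This is needed at the exponent itself, since for $p<2$ the equal-norm inequality does not imply type $p$ [15].

**5.** The proof of Theorem 1 rests on a way of prescribing a residual path approximately.

**Lemma 1.** *Let $z_\infty,z_1,z_2,\ldots\in U$, $g_n\in U^*$, $0<\kappa_n\le1$ and $e_n>0$ satisfy*

$$\|z_n\|-g_n(z_n)\le\tfrac12\kappa_ne_n,\qquad g_n(z_m-z_n)\ge\kappa_n\|z_m-z_n\|\quad(n<m\le\infty). \tag{6}$$

*If b) of Theorem 1 holds, then for every $\lambda>0$ there are points $x_n$ with $\|x_n-z_n\|\le e_n$ and $\sum\varphi(\lambda\|x_{n+1}-x_n\|)<\infty$.*

*Proof.* Put

$$P_n(x)=\max\{0,\ \kappa_n\|x-z_n\|-g_n(x-z_n)\}.$$

This function is convex and 2-Lipschitz. It is at most 4 on $U$ and vanishes at $z_m$ for $n\le m\le\infty$. Choose $c_n>0$ decreasing so fast that

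$$t_n:=4\sum_{i>n}c_i\le\tfrac12c_n\kappa_ne_n .$$

Then $F=\sum c_nP_n$ is convex and Lipschitz, $F_0=F(z_\infty)=0$, and $F(z_n)\le t_n$. An element $x$ of least norm in $\Omega_{t_n}$ therefore has $\|x\|\le\|z_n\|$. Hence

$$\kappa_n\|x-z_n\|\le P_n(x)+g_n(x-z_n)\le t_n/c_n+\|z_n\|-g_n(z_n)\le\kappa_ne_n .$$

Now apply b) to $F(x/\lambda)$, whose residual paths are those of $F$ multiplied by $\lambda$. ∎

*Proof of Theorem 1.* The implication a) ⇒ b) is trivial.

c) ⇒ a). The space is reflexive and strictly convex, so $x_t$ exists and is unique. The function $\nu_t=\|x_t\|$ is nonincreasing, and we may assume $\nu_0>0$. By separation, some $f\in S^*$ satisfies $f\ge\nu_0$ on $\Omega_0$.

All weak cluster points of $x_t$ as $t\to0$ lie in $\Omega_0$, and $f(x_t)\le\nu_t\le\nu_0$. Hence $f(x_t)\to\nu_0$ and $\nu_t\to\nu_0$. Since $\operatorname{diam}U(f,h)\to0$, it follows that $x_t\to x_0$.

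Take $h,c$ from (3) for $\lambda=\nu_0$. If $s<t$ are small enough, then $\nu_s\ge\nu_0/2$, and both $x_s/\nu_s$ and $x_t/\nu_s$ lie in $U(f,h)$. Since $(x_s+x_t)/2\in\Omega_t$,

$$c\,\varphi(\|x_s-x_t\|)\le1-\nu_t/\nu_s\le2(\nu_s-\nu_t)/\nu_0 .$$

These bounds telescope.

b) ⇒ c). Fix $f\in S^*$. Applying b) to $F=\max\{0,2-f\}$ at $t=1$, we obtain $z_\infty$ with $\|z_\infty\|=f(z_\infty)=1$.

*Step 1: the sets $U(f,h)$ shrink to $z_\infty$.* Otherwise there are $\varepsilon\in(0,2]$ and, for odd $n$, points $w_n\in U(f,2^{-n-7}\varepsilon)$ with $\|w_n-z_\infty\|\ge\varepsilon$. For even $n$ let $w_n=z_\infty$. Put

$$z_n=(1-2^{-n})w_n,\qquad g_n=f,\qquad\kappa_n=2^{-n-3},\qquad e_n=\varepsilon/8 .$$

The first condition in (6) is clear. The second holds because $f(z_m-z_n)\ge2^{-n-2}$ for $m>n$. The points given by Lemma 1 satisfy $\|x_{n+1}-x_n\|\ge\varepsilon/2$ for large $n$. This is a contradiction if $\lambda$ is chosen with $\varphi(\lambda\varepsilon/2)>0$.

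*Step 2: inequality (3).* Suppose that for this $f$ and some $\lambda$ it fails for all $h,c>0$. Choose $D>0$ with $\varphi(\lambda s)\le Ds$ on $[0,2]$. We construct $(z_n)$ in finite blocks.

For the block with number $k\ge1$ put $h=16^{-k}$ and $c=\min\{h/256,\ 1/(1024D)\}$. By Step 1 and the failure of (3), there are $u,v\in U$ within $h/8$ of $z_\infty$ such that

$$1-\|(u+v)/2\|<c\,\varphi(\lambda\varepsilon),\qquad\varepsilon:=\|u-v\|\le h/4 .$$

Set $\gamma=128c\,\varphi(\lambda\varepsilon)$ and $N=\lfloor h/\gamma\rfloor$. Then

$$0<\gamma\le\varepsilon/8,\qquad N\varphi(\lambda\varepsilon)\ge\frac h{2\gamma}\varphi(\lambda\varepsilon)\ge1. \tag{7}$$

Let $g\in S^*$ norm $u+v$. Then $g(u),g(v)\ge1-\gamma/64$, and $g(z_\infty)\ge1-h/4$. The block consists of the points

$$\zeta_j=(1-2h+j\gamma)w_j,\qquad0\le j\le N,$$

where $w_j$ is alternately $u$ and $v$. They lie in $U$, within $3h$ of $z_\infty$. To each of them we assign the functional $g$ and the numbers $\kappa=\gamma/(4\varepsilon)\le1/32$ and $e=\varepsilon/8$.

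We verify (6). First, $\|\zeta_j\|-g(\zeta_j)\le\gamma/64=\kappa e/2$. Next, for $j<l\le N$,

$$g(\zeta_l-\zeta_j)\ge(l-j)\gamma/2,\qquad\|\zeta_l-\zeta_j\|\le2(l-j)\varepsilon .$$

Finally, if $z$ belongs to a later block or equals $z_\infty$, then $\|z-z_\infty\|\le3h/16$. Therefore $g(z-\zeta_j)\ge h/2$ and $\|z-\zeta_j\|\le4h$. Thus (6) holds for the whole sequence.

Apply Lemma 1 with $2\lambda$ in place of $\lambda$. We have $\|\zeta_{j+1}-\zeta_j\|\ge7\varepsilon/8-\gamma\ge3\varepsilon/4$, so the corresponding consecutive points $x_n$ are at least $\varepsilon/2$ apart. By (7), every block contributes at least 1 to $\sum\varphi(2\lambda\|x_{n+1}-x_n\|)$. This contradicts the lemma. ∎

**6.** We turn to arbitrary algorithms. A **body** is a closed convex subset of $U$ with nonempty interior. Repetitions are allowed in decreasing lists of bodies.

**Lemma 2.** *Let $X$ have $(V_q)$, $q\ge1$. Then there are $A<\infty$ and a rule assigning to each list of bodies $U=K_0\supset K_1\supset\dots\supset K_n$ a point $y_n\in K_n$, such that along every list*

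$$\sum_{i=1}^n\|y_i-y_{i-1}\|^q\le A. \tag{8}$$

*Proof.* Given bodies $K_1\supset K_2\supset\cdots$, put $c_1=1$ and proceed recursively. The functional $F_n=\max_{i\le n}c_i\rho(\cdot,K_i)$ has minimum 0 and solution set $K_n$. Hence there is $t_n\in(0,c_n/2]$ at which the algorithm, applied to $F_n$, returns a point $x_n$ with $\rho(x_n,K_n)<2^{-n}$. Choose $\tilde y_n\in K_n$ within $2^{-n}$ of $x_n$, and put $c_{n+1}=t_n/2$. These choices are fixed once for each finite list.

Suppose an infinite list has a common point. Then $F=\sup_ic_i\rho(\cdot,K_i)$ is convex and Lipschitz, with minimum 0. On $U$ its terms with $i>n$ do not exceed $2c_{n+1}=t_n$. Thus $\max\{F,t_n\}=\max\{F_n,t_n\}$, and $x_n$ is the output for $F$ at $t_n$. Consequently $\sum\|\tilde y_{n+1}-\tilde y_n\|^q<\infty$.

It follows that some finite list has no finite extension adding more than 1 to this sum. Otherwise we could alternate such extensions with the addition of closed balls whose radii tend to zero. That would give an infinite list with a common point and a divergent sum.

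Fix such a finite list, and a ball $a+rU$ in its last body. Given $U=K_0\supset K_1\supset\cdots$, extend the fixed list by the bodies $a+rK_i$. Let $a+ry_i$ be the resulting points $\tilde y$. Then (8) holds with $A=r^{-q}$. ∎

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. A sequence $(g_n)$ is **predictable** if $g_n$ depends only on $\sigma_1,\dots,\sigma_{n-1}$.

**Lemma 3.** *Let $X$ have $(V_q)$, $q>2$, and put $p=q/(q-1)$. There is $C\ge1$ such that, for all $b_1\ge\dots\ge b_N>0$ and all predictable $g_n\in U^*$,*

$$\mathbb E\Big\|\sum_{n=1}^N\sigma_nb_ng_n\Big\|\le C\Big(\sum_{n=1}^Nb_n^p\Big)^{1/p}. \tag{9}$$

*Proof.* Put $w_n=b_n^p$ and normalize so that $\sum w_n=1$. Put $\alpha_n=w_n^{1/q}$, so that $b_n\alpha_n=w_n$.

*Coding.* Fix $j\ge0$, the signs, and $m\in\mathbb Z^N$. Starting from $K_0=U$ and using the rule of Lemma 2, define

$$v_n^j(m)=g_n(y_{n-1})+m_n2^j\alpha_n,\qquad K_n=\{z\in K_{n-1}:\ |g_n(z)-v_n^j(m)|\le\tfrac34\,2^j\alpha_n\}.$$

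If this set is not a body, take $K_n=K_{n-1}$ instead. The number $v_n^j(m)$ depends only on $m_1,\dots,m_n$ and $\sigma_1,\dots,\sigma_{n-1}$.

For $\|x\|<1$, choose the entries of $m=m^j(x)$ successively so that

$$|g_n(x)-v_n^j(m)|\le\tfrac12\,2^j\alpha_n. \tag{10}$$

Then $x$ is interior to every $K_n$, so the exceptional case never occurs. Since $y_n\in K_n$, we have $\|y_n-y_{n-1}\|\ge|m_n|2^j\alpha_n/4$. By (8) and the inequality $|m_n|\le|m_n|^q$,

$$\sum_nw_n|m_n^j(x)|\le4^qA\,2^{-jq}. \tag{11}$$

Write $v_n^j$ for $v_n^j(m^j(x))$. Choose $J$ with $2^J\alpha_N>4$. Then $m^J(x)=0$ for every $x$. We have

$$\sum_n\sigma_nb_ng_n(x)=\sum_n\sigma_nb_n\big(g_n(x)-v_n^0\big)+\sum_{j<J}\sum_n\sigma_nb_n\big(v_n^j-v_n^{j+1}\big)+\sum_n\sigma_nb_nv_n^J. \tag{12}$$

The first sum on the right is at most $1/2$. The last does not depend on $x$ and has mean zero. It remains to estimate the middle terms.

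*The estimate at one level.* Fix $j$ and put $\theta=2^{-jq-1}$. For $m,m'\in\mathbb Z^N$, let $\xi_n(m,m')$ be the number

$$\frac{v_n^j(m)-v_n^{j+1}(m')}{2^{j+1}\alpha_n},$$

truncated to $[-1,1]$. By (10), no truncation occurs for the pair $(m^j(x),m^{j+1}(x))$. For this pair the $j$-th middle term of (12) equals $2^{j+1}\sum_nw_n\sigma_n\xi_n$.

Consider the probability distribution $\pi(k)=\frac{1-\theta}{1+\theta}\theta^{|k|}$ on $\mathbb Z$. It satisfies $-\log\pi(k)\le|k|\log(1/\theta)+3\theta$. Define

$$Z_n=\log\sum_{m,m'\in\mathbb Z^n}\Big(\prod_{i\le n}\pi(m_i)\pi(m_i')\Big)\exp\Big(\sqrt\theta\sum_{i\le n}\sigma_i\xi_i(m,m')-\frac{n\theta}2\Big).$$

For fixed $m,m'$ the sequence $(\xi_i)$ is predictable. Since $\cosh s\le e^{s^2/2}$, we get $\mathbb Ee^{Z_n}\le1$, and hence $\mathbb EZ_n\le0$. Keeping one term of the sum that defines $Z_n$, we obtain, simultaneously for all $m,m'$,

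$$\sqrt\theta\sum_{i\le n}\sigma_i\xi_i\le Z_n+\sum_{i\le n}\Big[(|m_i|+|m_i'|)\log\frac1\theta+7\theta\Big].$$

Multiply by $w_n-w_{n+1}\ge0$, where $w_{N+1}=0$, and sum over $n$. For the pair belonging to $x$, inequality (11) gives

$$\sqrt\theta\sum_iw_i\sigma_i\xi_i\le\sum_n(w_n-w_{n+1})Z_n+4^{q+1}A\,\theta\log\frac1\theta+7\theta .$$

The right side does not depend on $x$. So the expected supremum over $x$ of the $j$-th middle term of (12) is at most

$$2^{j+1}\sqrt\theta\,\Big(4^{q+1}A\log\frac1\theta+7\Big)\le C(q,A)\,(j+1)\,2^{j(1-q/2)} .$$

These numbers are summable because $q>2$. Taking the supremum over $\|x\|<1$ in (12), and then the expectation, proves (9). ∎

*Proof of Theorem 2.* Any finite family in $X^*$ can be arranged in order of decreasing norm. So (9), with nonrandom $g_n$, shows that $X^*$ has type $p$. By the usual duality, $X$ has cotype $q$.

For the renorming, fix $0<\varepsilon\le1$ and put $N=\lceil(4C/\varepsilon)^q\rceil$ and $\tau=N^{-1/p}$. For $y\in X^*$ and $0\le n\le N$ let

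$$u_n(y)=\sup\,\mathbb E\Big\|y+\tau\sum_{i\le n}\sigma_ig_i\Big\|,\qquad u=\frac1N\sum_{n=0}^{N-1}u_n,$$

where the supremum is over predictable $g_i\in U^*$. These functions are convex and even. By Jensen's inequality and (9), $\|y\|\le u_n(y)\le\|y\|+C$.

For $g\in U^*$, conditioning on the first sign gives $\frac12[u_n(y+\tau g)+u_n(y-\tau g)]\le u_{n+1}(y)$. Averaging over $n$, we obtain

$$\tfrac12\big[u(y+\tau g)+u(y-\tau g)\big]\le u(y)+C/N. \tag{13}$$

On $U$ define

$$\psi_\varepsilon(x)=u(0)+\sup_{y\in X^*}[y(x)-u(y)].$$

This function is convex and even, vanishes at zero, and takes values in $[0,C]$.

Let $x,x'\in U$ with $\|x-x'\|\ge\varepsilon$, and let $g\in S^*$ norm $x-x'$. Test the suprema for $x$ and $x'$ at $y+\tau g$ and $y-\tau g$ respectively, use (13), and take the supremum over $y$. This gives

$$\frac{\psi_\varepsilon(x)+\psi_\varepsilon(x')}2-\psi_\varepsilon\Big(\frac{x+x'}2\Big)\ge\frac{\tau\varepsilon}2-\frac CN\ge\frac{\tau\varepsilon}4\ge c\,\varepsilon^q, \tag{14}$$

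with $c>0$ independent of $\varepsilon$.

Now put

$$\Psi(x)=2\|x\|+\sum_{k\ge1}k^{-2}\psi_{2^{1-k}}(x).$$

Then $2\|x\|\le\Psi(x)\le(2+2C)\|x\|$ on $U$. Being bounded and convex, $\Psi$ is Lipschitz on $\frac34U$. For two points at distance $s\in(0,2]$, choose $k$ with $2^{1-k}\le s\le2^{2-k}$. By (14), the value of $\Psi$ at their midpoint is below the mean of its two values by at least $c's^q/\log^2(4/s)$.

Hence $L=\{\Psi\le1\}\subset\frac12U$ satisfies (4) with $\omega(s)=c''s^q/\log^2(4/s)$. This yields the required norm. It is $r$-uniformly convex for every $r>q$, so the last assertion follows from Theorem 1. ∎

**7.** The remaining statements need one more consequence of (8).

**Lemma 4.** *Suppose a rule satisfying (8) exists. Let $x(\sigma)$, $\sigma\in\{-1,1\}^N$, be points of norm less than 1, and let $T_1,\dots,T_N$ be linear maps of norm at most 1 from $X$ into normed spaces. Assume that $T_nx(\sigma)$ depends only on $\sigma_1,\dots,\sigma_n$, and that reversing $\sigma_n$ moves it by at least $2a_n\ge0$. Then $\sum a_n^q\le2^qA$.*

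*Proof.* Once $y_{n-1}$ is known, choose $\sigma_n$ so that $\|T_n(y_{n-1}-x(\sigma))\|\ge a_n$. Put

$$K_n=\{z\in K_{n-1}:\ \|T_n(z-x(\sigma))\|\le a_n/2\},$$

or $K_n=K_{n-1}$ if $a_n=0$. Every $x(\sigma)$ beginning with the chosen signs is interior to $K_n$, so $K_n$ is a body. Also $\|y_n-y_{n-1}\|\ge a_n/2$, and (8) applies. ∎

*Proof of the Corollary.* We first show that $(V_q)$ forces $q\ge2$. By Dvoretzky's theorem, for each $N$ there are $e_1,\dots,e_N\in X$ with

$$\tfrac12\|\beta\|_2\le\Big\|\sum\beta_ie_i\Big\|\le\|\beta\|_2\qquad(\beta\in\mathbb R^N).$$

Let $T_n\in U^*$ extend the functional $\sum\beta_ie_i\mapsto\beta_n/2$. Lemma 4 applies with $x(\sigma)=\sum\sigma_ie_i/(2\sqrt N)$ and $a_n=1/(4\sqrt N)$. Thus $N^{1-q/2}$ is bounded, and $q\ge2$.

The equality of the infima now follows from Theorems 1 and 2, since the residual method in any equivalent uniformly convex norm is an algorithm in our sense. The assertion about $L_r$ follows because this space is $\max\{2,r\}$-uniformly convex and has no smaller cotype. ∎

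*Proof of Theorem 3.* Theorem 1 gives c) ⇒ b) and b) ⇒ a) in every space.

b) ⇒ c), in every space. By Theorem 1 we may assume that $X$ is an $E_q$-space. Fix $f\in S^*$, and take $h,c$ from (3) with $\lambda=1$. Choose $a$ with $\|a\|<1$ and $f(a)>1-h/2$, and put

$$L=\{y:\ \|a+y\|\le1,\ \|a-y\|\le1\}.$$

For $y\in L$ we have $f(a\pm y)=2f(a)-f(a\mp y)>1-h$. Applying (3) to the pairs $a+x,\ a+y$ and $a-x,\ a-y$, we see that $L$ satisfies (4) with $\omega(s)=cs^q$. This proves c).

a) ⇒ c) for UMD spaces and lattices, $q>2$. By Theorem 2, $X$ has cotype $q$ and an equivalent uniformly convex norm. If $X$ is UMD, the cotype inequality and unconditionality give (5), and (A) applies. If $X$ is a lattice, cotype $q$ gives a lower $q$-estimate. A uniformly convex space has nontrivial type [9], so $X$ also has an upper $p_0$-estimate for some $p_0\in(1,2)$. Then (B) applies.

a) ⇒ c) for $X=L_q(0,1;Y)$, $q\ge2$. Let $r_n$ be the Rademacher functions. Consider dyadic martingale differences $d_n=r_nh_n(r_1,\dots,r_{n-1})$, $n\le N$, with values in $Y$, normalized by $\|\sum d_n\|_X=1/2$. Let $x(\sigma)$ be obtained from $\sum d_n$ by replacing each $r_i$ with $\sigma_ir_i$. This substitution preserves norms.

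Let $T_n$ be the conditional expectation with respect to $r_1,\dots,r_n$. Lemma 4 applies with $a_n=\|d_n\|_X$ and gives (5) for $Y$. Renorm $Y$ by (A) and integrate the resulting inequality over $(0,1)$. This produces an equivalent $q$-uniformly convex norm on $X$. ∎

## CITED LITERATURE

1. V. F. Sholokhovich, *Unstable extremal problems and geometric properties of Banach spaces*, Dokl. Akad. Nauk SSSR (1970).
2. M. Tsukada, J. Approx. Theory, **40**, 301 (1984).
3. M. Grasmair, M. Haltmeier, O. Scherzer, *The residual method for regularizing ill-posed problems*, arXiv:0905.1187.
4. P. Mathé, B. Hofmann, *Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon*, arXiv:2606.26730.
5. J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999, Sec. 5.4.
6. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, *Chasing nested convex bodies nearly optimally*, Proc. SODA (2020).
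7. D. Martínez-Rubio, C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates*, arXiv:2609.20701.
8. Ky Fan, I. Glicksberg, Duke Math. J., **25**, 553 (1958).
9. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., **20**, 326 (1975).
10. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
11. S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT (2009).
12. A. Rakhlin, K. Sridharan, A. Tewari, *Online learning via sequential complexities*, arXiv:1006.1138.
13. A. Block, Y. Dagan, A. Rakhlin, *Majorizing measures, sequential complexities, and online learning*, arXiv:2102.01729.
14. N. Srebro, K. Sridharan, A. Tewari, *On the universality of online mirror descent*, Proc. NIPS (2011).
15. L. Tzafriri, *On the type and cotype of Banach spaces*, Israel J. Math., **32**, 32 (1979).
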